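\documentclass[10pt,a4paper]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs}
\usepackage[round]{natbib}

\title{On the Likelihood of Worst-, Best- and Medium-Restricted Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Gwr}{\Gamma_{\mathrm{wr}}}
\newcommand{\Gmr}{\Gamma_{\mathrm{mr}}}
\newcommand{\Gsp}{\Gamma_{\mathrm{sp}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
Lackner and Lackner proved that a domain restriction with a forbidden two-voter configuration admits at most $m!\cdot c^{(n-1)m}$ elections with $n$ voters and $m$ candidates. They applied this to the single-peaked and the group-separable domain. Without their two-voter configurations, these domains become the worst-restricted and the medium-restricted domain. We count the elections in both up to a factor $e^{O(m)}$ whose implied constant does not depend on $n$. For $2\le n\le 2^{\sqrt m}$ there are $(m!)^2\,n^m\,2^{n(m-1)}e^{O(m)}$ worst-restricted elections, and equally many best-restricted ones. In particular, the bound of Lackner and Lackner extends to this domain precisely when $n=\Omega(\log m)$. We also give a product formula for worst-restricted elections with three voters, and show that with four voters their number is $(m!)^2(4+3\sqrt2+o(1))^m$.
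\end{abstract}

\section{Introduction}

The worst restriction is one of the three value restrictions of \citet{sen}. An election is \emph{worst-restricted} if every set of three candidates contains one that no voter ranks below the other two. Equivalently, every triple of candidates is single-peaked on an axis of its own, and the condition is also known as Arrow's single-peakedness \citep{arrow,slinko}. Replacing ``below'' by ``above'' or ``between'' gives the \emph{best-restricted} and the \emph{medium-restricted} elections.

Each of these conditions makes the majority relation transitive when the number of voters is odd. They also underlie two better-known domains. By a theorem of \citet{bh}, an election is single-peaked if and only if it is worst-restricted and avoids four configurations with two voters. Similarly, it is group-separable if and only if it is medium-restricted and avoids one configuration with two voters.

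\citet{ll} showed that forbidding any two-voter configuration leaves at most
\begin{equation}\label{eq:LL}
m!\cdot c^{(n-1)m}
\end{equation}
of the $(m!)^n$ elections with $n$ voters and $m$ candidates, where $c$ depends only on the configuration. Their two applications, to single-peaked and to group-separable elections, use only the two-voter halves of the characterizations above. They asked what form the bound takes when no two-voter configuration is forbidden, and they asked for corresponding lower bounds.

We answer both questions for the other halves of the two characterizations. Where \eqref{eq:LL} leaves a factor $e^{O(nm)}$ undetermined, our lower and upper bounds differ only by $e^{O(m)}$, however many voters there are. We obtain the following results.

\begin{itemize}
\item \emph{Matching bounds for worst-restricted elections:} For all $n,m\geq2$, the number of worst-restricted elections lies between $\kappa^m U(n,m)$ and $U(n,m)$, where $\kappa>0$ is an absolute constant and
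\begin{equation}\label{eq:U}
U(n,m)=m!\cdot 2^{(n-2)(m-1)}\prod_{s=1}^{m-1}w_s,
\qquad
w_s=1+\sum_{k=0}^{s-1}\min(2^k,\,n-1)
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). By symmetry, the same holds for best-restricted elections.

\item \emph{The reach of the two-voter bound:} For worst-restricted elections, the least $c$ that makes \eqref{eq:LL} an upper bound has order $m^{1/(n-1)}$ (Corollary~\ref{cor:c}). For $n\le2^{\sqrt m}$, a uniformly random worst-restricted election is single-peaked with probability $(nm)^{-m}e^{O(m)}$ (Corollary~\ref{cor:simple}).

\item \emph{Few voters:} With three voters there are exactly $m!\cdot1\cdot4\cdot7\cdots(3m-2)$ worst-restricted elections. With four voters we obtain an exact recurrence and the estimate $(m!)^2(4+3\sqrt2+o(1))^m$ (Lemma~\ref{lem:four} and Theorem~\ref{thm:few}).

\item \emph{Medium-restricted elections:} For all $n\ge2$ and $m\ge3$, their number is $m!\cdot4^n(m+2^n)^{m-3}e^{O(m)}$ (Theorem~\ref{thm:medium}).
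\end{itemize}

\paragraph{Related work.}
The closest earlier result is due to \citet{karpov23}, who counted worst-restricted elections with three, four and five candidates. \citet{slinko} showed that every maximal worst-restricted set of votes has $2^{m-1}$ elements. This determines the exponential growth in $n$ when $m$ is fixed. For fixed $m$ and large $n$, our bound $U(n,m)$ equals $2^{n(m-1)}$ times $\frac{m!}{2}2^{\binom{m-2}{2}}$, the number of regular vines \citep{morales}. A correspondence between regular vines and maximal worst-restricted sets of votes is, we believe, due to H.~M.~Tran, T.~N.~Tran and S.~Tsujie. It suggested the encoding in Section~\ref{sec:encoding}, although no proof below uses it. We claim no novelty for the limit with $m$ fixed.

For many candidates, the bound \eqref{eq:LL} rests on the theorem of \citet{mt}. Its higher-dimensional version \citep{ck,gp} bounds the number of worst- or medium-restricted elections with three voters by $(m!)^{5/2}e^{O(m)}$. We show that the correct power of $m!$ is $2$, for every fixed $n\geq2$. \citet{ferrari} translated three-voter configurations into patterns in pairs of permutations, and \citet{karpov19} counted group-separable elections. Further counting results are surveyed by \citet[Section~8.4]{elp}. We know of no earlier matching bounds for the three restrictions studied here when $n\ge3$ is fixed and $m$ grows.

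\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:encoding} expresses the number of worst-restricted elections as an expectation, which we estimate in Section~\ref{sec:count}. Section~\ref{sec:few} treats three and four voters, and Section~\ref{sec:medium} treats the medium restriction. Numerical values and open problems follow in Sections~\ref{sec:num} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Elections.}
An $(n,m)$-election is a tuple $(V_1,\dots,V_n)$ of total orders, called votes, on the candidate set $\{c_1,\dots,c_m\}$. Votes are written from best to worst, and position $1$ is the top. The reverse of a vote $V$ is denoted by $\bar V$. Unless stated otherwise, $n,m\ge2$.

\paragraph{Domain restrictions.}
A configuration is a small election. An election contains it if it can be obtained by deleting, renaming and reordering candidates and voters. We write $a(n,m,\Gamma)$ for the number of $(n,m)$-elections that contain no configuration from the set $\Gamma$.

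The set $\Gwr$ consists of the $(3,3)$-configurations with three different last candidates. The set $\Gmr$ consists of those with three different middle candidates. These sets define the worst- and the medium-restricted elections. Reversing all votes is a bijection between worst- and best-restricted elections, so we do not discuss the latter separately.

All these domains are invariant under renaming candidates. We may therefore fix
\[
V_1:c_1c_2\cdots c_m
\]
and multiply the resulting count by $m!$. We write $I=\{2,\dots,n\}$ for the remaining voters and $N=n-1$ for their number.

\paragraph{Likelihood.}
Under the Impartial Culture assumption the votes are independent and uniform, so the likelihood of avoiding $\Gamma$ is $a(n,m,\Gamma)/(m!)^n$. We state our results as counts. The symbol $e^{O(m)}$ always denotes a quantity between $C^{-m}$ and $C^m$ for an absolute constant $C$.

\paragraph{Single-peaked preferences.}
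An election is single-peaked if there is an order of the candidates, the axis, on which every top segment of every vote is an interval. Let $\Gsp$ be a set of configurations defining this domain. Each axis admits $2^{m-1}$ votes, and there are $m!/2$ axes up to reversal. Hence
\begin{equation}\label{eq:sp}
m!\cdot2^{(n-1)(m-1)}\le a(n,m,\Gsp)\le\frac{m!}{2}\cdot2^{n(m-1)}.
\end{equation}
The upper bound is from \citet{ll}. The lower bound counts the elections for which $V_1$ is an axis.

\section{An encoding based on shrinking coalitions}\label{sec:encoding}

\subsection{Relative ranks}

Let $C_j=\{c_1,\dots,c_j\}$, and let $r_i(j)\in\{1,\dots,j\}$ be the position of $c_j$ in the restriction of $V_i$ to $C_j$. As with the usual inversion table, the numbers $r_i(1),\dots,r_i(m)$ determine $V_i$ and can be chosen freely in their ranges. In these coordinates the worst restriction becomes a condition on pairs of voters.

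\begin{lemma}\label{lem:ranks}
An election with $V_1:c_1\cdots c_m$ is worst-restricted if and only if, for all $i,i'\in I$ and all $j<j'$,
\begin{equation}\label{eq:star}
r_i(j)\ne r_{i'}(j)\quad\Longrightarrow\quad
\max\bigl(r_i(j),r_{i'}(j)\bigr)<\max\bigl(r_i(j'),r_{i'}(j')\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Call an index $j$ \emph{bad} for $i,i'\in I$ if there are distinct $x,y\in C_{j-1}$ such that, among $\{x,y,c_j\}$, the vote $V_i$ ranks $x$ last and $V_{i'}$ ranks $y$ last. In every triple, $V_1$ ranks the candidate with the largest index last. Thus the election is worst-restricted if and only if no pair of voters has a bad index.

Fix $i,i'$ and put $\rho(j)=\max(r_i(j),r_{i'}(j))$. Let $k(j)$ be the largest position in which the restrictions of $V_i$ and $V_{i'}$ to $C_j$ differ, with $k(j)=0$ if they coincide. Note that the candidate in position $p$ of $V_i|_{C_{j-1}}$ is below $c_j$ in $V_i$ exactly if $p\ge r_i(j)$.

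First we show that $j$ is bad if and only if $\rho(j)\le k(j-1)$. Suppose that $\rho(j)\le k(j-1)$. Let $x$ and $y$ be the candidates in position $k(j-1)$ of $V_i|_{C_{j-1}}$ and $V_{i'}|_{C_{j-1}}$, respectively. All later positions agree, so $y$ is above $x$ in $V_i$ and $x$ is above $y$ in $V_{i'}$. Moreover, $c_j$ is above $x$ in $V_i$ and above $y$ in $V_{i'}$. Hence $j$ is bad.

Conversely, suppose that $\rho(j)>k(j-1)$, say $r_i(j)>k(j-1)$. If $V_i$ ranks $x$ last among $\{x,y,c_j\}$, then $x$ lies in the common bottom segment of the two restrictions to $C_{j-1}$. So $y$ is above $x$ in $V_{i'}$ as well, and $j$ is not bad.

Next, suppose that $j$ is not bad. Then the restrictions to $C_j$ agree in all positions after $\rho(j)$. If $r_i(j)\neq r_{i'}(j)$, exactly one of them has $c_j$ in position $\rho(j)$, so $k(j)=\rho(j)>k(j-1)$. Otherwise both have $c_j$ there, and $k(j)=k(j-1)$. Consequently, if no index below $j'$ is bad, then
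\[
k(j'-1)=\max\{\rho(j): j<j',\ r_i(j)\ne r_{i'}(j)\},
\]
where the empty maximum is $0$. The first bad index is therefore the first $j'$ for which \eqref{eq:star} fails, and one exists exactly if the other does.
\end{proof}

\begin{example}
Let $V_1:abcd$, $V_2:bdca$ and $V_3:cdba$. Then $r_2=(1,1,2,2)$ and $r_3=(1,1,1,2)$, so \eqref{eq:star} fails for $j=3$ and $j'=4$. Indeed, each of $b,c,d$ is ranked last within this triple by one voter.
\end{example}

\subsection{Schedules}

We now record the relative ranks through their level sets. For $1\le t\le u\le m$ let
\begin{equation}\label{eq:A}
A_t(u)=\{i\in I: r_i(m+1-t)\le m+1-u\}.
\end{equation}
We think of $A_t(u)$ as the set of members of \emph{coalition $t$} at the start of \emph{round $u$}. Coalition $t$ is founded at the start of round $t$ with all of $I$ as members, and afterwards it only loses members. Coalition $t'$ is \emph{older} than coalition $t$ if $t'<t$.

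\begin{definition}
A \emph{schedule} is a family of chains $I=A_t(t)\supseteq A_t(t+1)\supseteq\dots\supseteq A_t(m)$, for $1\le t\le m$, that obeys the following rule.
\begin{enumerate}[label=\textup{(R)}]
\item If $t'<t\le u<m$ and $i,i'\in A_{t'}(u)\cap A_t(u)$, then $A_t(u+1)$ contains both or neither of $i$ and $i'$.
\end{enumerate}
\end{definition}

In words, two voters who still share an older coalition must act together in all younger ones.

\begin{lemma}\label{lem:bij}
Equation~\eqref{eq:A} defines a bijection between worst-restricted $(n,m)$-elections with $V_1:c_1\cdots c_m$ and schedules.
\end{lemma}

\begin{proof}
Arrays of relative ranks correspond bijectively to families of chains. Condition~\eqref{eq:star} fails for $i,i',j,j'$ if and only if there is an $h$ with $2\le h\le j$ such that all four ranks involved are at most $h$ and exactly one of $r_i(j),r_{i'}(j)$ equals $h$. With $t=m+1-j$, $t'=m+1-j'$ and $u=m+1-h$, this is precisely a violation of (R).
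\end{proof}

Let $P_t(u)$ be the finest partition of $I$ in which each of the sets $A_1(u),\dots,A_{t-1}(u)$ lies within a single class. We call its classes \emph{blocks}. It depends only on the coalitions older than $t$. Since coalitions shrink, $P_t(u+1)$ refines $P_t(u)$.

\begin{lemma}\label{lem:blocks}
A family of chains obeys \textup{(R)} if and only if $A_t(u+1)$ is a union of blocks of $P_t(u)$ whenever $t\le u<m$. In that case $A_t(u)$ is also a union of blocks of $P_t(u)$. If $b_t(u)$ denotes their number, then
\begin{equation}\label{eq:blocks}
\sum_{t=1}^{u}b_t(u)=N-1+\bigl|\{t\le u:A_t(u)\ne\emptyset\}\bigr|.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t$ and use induction on $u$. The set $A_t(t)=I$ is a union of blocks. If $A_t(u)$ is a union of blocks of $P_t(u)$, every older coalition $A_{t'}(u)$ is contained in it or disjoint from it. Rule (R) for $t$ and $u$ then says that each $A_{t'}(u)$ is contained in $A_t(u+1)$ or disjoint from it. Equivalently, $A_t(u+1)$ is a union of blocks of $P_t(u)$. It is then also a union of blocks of the finer partition $P_t(u+1)$.

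For \eqref{eq:blocks}, observe that $P_{t+1}(u)$ arises from $P_t(u)$ by merging the blocks in $A_t(u)$. If $A_t(u)\neq\emptyset$, this lowers the number of blocks by $b_t(u)-1$. The partition $P_1(u)$ has $N$ blocks, and $P_{u+1}(u)$ has one because $A_u(u)=I$.
\end{proof}

\subsection{A random schedule}

Generate the coalitions one after another, from the oldest to the youngest. To generate coalition $t$, go through the rounds $u=t,t+1,\dots$ and let each block of $P_t(u)$ inside $A_t(u)$ toss a fair coin to decide whether it stays. It is convenient to continue the rounds indefinitely. Only rounds $1,\dots,m-1$ affect the schedule. Let
\[
L_t=\bigl|\{u: t\le u\le m-1,\ A_t(u)\ne\emptyset\}\bigr|.
\]
The next identity counts objects by the expected reciprocal of their sampling probability, a device familiar from \citet{knuth}.

\begin{proposition}\label{prop:exp}
We have
\[
a(n,m,\Gwr)=m!\cdot2^{(n-2)(m-1)}\cdot\EE\Bigl[\,\prod_{t=1}^{m-1}2^{L_t}\Bigr].
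\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:blocks}, the possible outcomes are exactly the schedules. Summing \eqref{eq:blocks} over $u=1,\dots,m-1$ shows that a given schedule prescribes the results of $(N-1)(m-1)+\sum_tL_t$ tosses. Its probability is therefore $2^{-(n-2)(m-1)}\prod_t2^{-L_t}$. The expected reciprocal of this probability is the number of schedules, and Lemma~\ref{lem:bij} completes the proof.
\end{proof}

We write $\PP_t$ and $\EE_t$ for probability and expectation given the entire course of coalitions $1,\dots,t-1$. We will use two facts repeatedly. First, whatever the older coalitions do, each member stays in each round with probability $1/2$, so
\begin{equation}\label{eq:marginal}
\PP_t\bigl(i\in A_t(t+s)\bigr)=2^{-s}\qquad(i\in I,\ s\ge0).
\end{equation}
Second, the geometric sum gives
\begin{equation}\label{eq:geom}
2^{L_t}=1+\sum_{s=0}^{m-t-1}2^s\cdot\mathbf 1\bigl[A_t(t+s)\ne\emptyset\bigr].
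\end{equation}

\section{Counting worst-restricted elections}\label{sec:count}

Recall $U(n,m)$ and $w_s$ from \eqref{eq:U}, and note that
\begin{equation}\label{eq:w}
s+1\le w_s\le\min\bigl(2^s,\,N(s+1)\bigr).
\end{equation}

\subsection{The upper bound and a first lower bound}

\begin{theorem}\label{thm:upper}
For all $n,m\ge2$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $(m!)^2\cdot2^{(n-2)(m-1)}\le a(n,m,\Gwr)\le U(n,m)$, and
\item $a(n,m,\Gwr)\ge\bigl(1-(m-1)(1-2^{2-m})^{n-1}\bigr)\cdot U(n,m)$.
\end{enumerate}
\end{theorem}

Thus the upper bound is exact for $n=2$, and it is asymptotically exact for fixed $m$ as $n\to\infty$.

\begin{proof}
(i) By \eqref{eq:marginal} and the union bound,
\[
2^{-s}\le\PP_t\bigl(A_t(t+s)\ne\emptyset\bigr)\le\min(1,N2^{-s}).
\]
With \eqref{eq:geom} this gives $m-t+1\le\EE_t[2^{L_t}]\le w_{m-t}$. Apply these bounds in Proposition~\ref{prop:exp} for $t=m-1,m-2,\dots,1$ in turn.

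(ii) Give each voter a separate coin for every coalition and round, and let each block use the coin of its smallest member. Fix $t\le m-1$. Consider a voter whose coins say to leave each coalition $t'<t$ in round $t'$, and to stay in coalition $t$ in rounds $t,\dots,m-2$. By induction on the round, this voter is a singleton block at each of these decisions, so the coins are followed. Hence the voter belongs to $A_t(m-1)$, and $L_t=m-t$.

The requirement concerns $m-2$ coins and is independent across voters. So, with probability at least $1-(m-1)(1-2^{2-m})^{N}$, we have $2^{L_t}=2^{m-t}\ge w_{m-t}$ for all $t$. Now apply Proposition~\ref{prop:exp}.
\end{proof}

This already tells us how far \eqref{eq:LL} extends.

\begin{corollary}\label{cor:c}
Let $c(n,m)$ be the least $c>0$ with $a(n,m,\Gwr)\le m!\cdot c^{(n-1)m}$. Then
\[
e^{-1}\,m^{1/(n-1)}\le c(n,m)\le4\,m^{1/(n-1)}.
\]
In particular, $c(n,m)$ remains bounded if and only if $n=\Omega(\log m)$.
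\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper} and \eqref{eq:w}, the quotient $a(n,m,\Gwr)/m!$ is at least $m!\ge(m/e)^m$ and at most $m!\,N^m2^{Nm}\le m^m4^{Nm}$.
\end{proof}

\subsection{The matching lower bound}

The two sides of Theorem~\ref{thm:upper}(i) can differ by a factor of about $n^m$. Our main result shows that the upper bound is the correct one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ such that $a(n,m,\Gwr)\ge\kappa^m\,U(n,m)$ for all $n,m\ge2$.
\end{theorem}

The union bound used above is accurate up to a constant if a constant fraction of the voters toss their coins independently. Older coalitions can prevent this by tying voters together. We cannot afford to expel all of them from a new coalition, since each expulsion costs a factor $2$. We therefore expel only a bounded number of the most recent ones, and show that the others are too small to matter.

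\begin{proof}
Put $\theta=9/5$. For a positive integer $K$ define
\[
\delta=1000\sum_{s>K}\theta^{-s},
\qquad
\varepsilon=\frac12\Bigl(1+1000\sum_{s=1}^{K}(3/\theta)^s\Bigr)^{-1}.
\]
Then $\delta/\varepsilon=O((3/\theta^2)^K)$. Since $\theta^2>3$, we can fix $K$ such that $\delta\le\varepsilon/100$. All these numbers are absolute constants.

If $N<900/\varepsilon$, then Theorem~\ref{thm:upper}(i) and \eqref{eq:w} give
\[
a(n,m,\Gwr)\ge N^{-(m-1)}U(n,m)\ge(\varepsilon/900)^mU(n,m).
\]
From now on let $N\ge900/\varepsilon$.

\medskip\noindent\emph{Good coalitions.}
Call a set of voters \emph{large} if it has at least two elements. Let $F_t$ be the set of voters who lie in no large set $A_{t'}(t)$ with $t'<t$, and put $f_t=|F_t|$. Each voter in $F_t$ is a singleton block of $P_t(u)$ for all $u\ge t$. Let $O_t$ be the union of the large sets $A_{t'}(t)$ with $t'<t-K$. Both $F_t$ and $O_t$ are determined by the coalitions older than $t$.

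We call coalition $t$ \emph{good} if $f_t\geq2$ and the following conditions hold, where $s_t=\lceil\log_2f_t\rceil$.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item In round $t$, every block of $P_t(t)$ that contains a large set $A_{t'}(t)$ with $t-K\le t'<t$ leaves coalition $t$.
\item In round $t$, at least $f_t/3$ voters from $F_t$ leave coalition $t$.
\item $|A_t(t+s)|\le1000\,\theta^{-s}f_t$ for $1\le s\le s_t$.
\item $|A_t(t+s_t)|=1$.
\end{enumerate}
In the next three steps we assume that coalitions $1,\dots,t-1$ are good.

\medskip\noindent\emph{Step 1: $f_t\ge\varepsilon N$ and $|O_t|\le f_t/100$.}
Let $t'=t-s<t$. A voter from $F_{t'}$ who leaves coalition $t'$ in round $t'$ belongs to $F_{t'+1}$. Hence (G2) gives $f_{t'+1}\ge f_{t'}/3$. Iterating, we obtain $f_{t'}\le\min(N,3^sf_t)$.

If $A_{t'}(t)$ is large, then $s<s_{t'}$ by (G4), and (G3) gives
\[
|A_{t'}(t)|\le1000\,\theta^{-s}\min(N,3^sf_t).
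\]
Summing over $s>K$ yields $|O_t|\le\delta N$. Every voter outside $F_t$ lies in some large $A_{t'}(t)$, so
\[
N\le f_t+1000\sum_{s=1}^K(3/\theta)^sf_t+\delta N=\frac{f_t}{2\varepsilon}+\delta N.
\]
As $\delta\le1/2$, we obtain $f_t\ge\varepsilon N\ge900$. It follows that $|O_t|\le\varepsilon N/100\le f_t/100$.

\medskip\noindent\emph{Step 2: coalition $t$ is good with $\PP_t$-probability at least $2^{-K-3}$.}
Condition (G1) prescribes at most $K$ tosses, so it has probability at least $2^{-K}$. We condition on it for the rest of this step. Then $A_t(t+1)\subseteq F_t\cup O_t$. The voters in $F_t$ still toss independent fair coins. Each voter in $O_t$ stays for $s$ rounds with probability at most $2^{-s}$.

Put $p=2^{-s_t}$, so that $1/(2f_t)<p\le1/f_t$. The probability that $A_t(t+s_t)$ contains exactly one voter from $F_t$ is
\[
f_t\,p\,(1-p)^{f_t-1}\ge\frac12\Bigl(1-\frac1{f_t}\Bigr)^{f_t-1}\ge\frac1{2e}>0.18.
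\]
In that event, coalition $t$ is good unless one of the following three events occurs.
\begin{itemize}
\item The set $A_t(t+s_t)$ contains a voter from $O_t$. This has probability at most $|O_t|\,p\le0.01$.
\item Condition (G2) fails. By Chebyshev's inequality this has probability at most $(f_t/4)/(f_t/6)^2=9/f_t\le0.01$.
\item Condition (G3) fails. Then $\sum_{s\ge1}\theta^s|A_t(t+s)|>1000f_t$. The sum has expectation at most $1.01f_t\sum_{s\ge1}0.9^s<10f_t$, so by Markov's inequality this has probability at most $0.01$.
\end{itemize}
Given (G1), coalition $t$ is therefore good with probability at least $0.15>1/8$.

\medskip\noindent\emph{Step 3: the contribution of a good coalition.}
Given the older coalitions, whether coalition $t$ is good is decided in its first $s_t$ rounds. After these rounds a good coalition has one member, who continues to toss fair coins. Given that coalition $t$ is good, $A_t(t+s)$ is thus nonempty with probability $\min(1,2^{s_t-s})$. By \eqref{eq:geom} and $2^{s_t}\ge\varepsilon N$,
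\[
\EE_t\bigl[2^{L_t}\bigm|t\text{ is good}\bigr]=1+\sum_{s=0}^{m-t-1}\min(2^s,2^{s_t})\ge\varepsilon\,w_{m-t}.
\]

\medskip
Steps 2 and 3 show that $\EE_t\bigl[2^{L_t}\mathbf 1[t\text{ is good}]\bigr]\ge\varepsilon2^{-K-3}w_{m-t}$ whenever all older coalitions are good. Applying this for $t=m-1,\dots,1$ in turn gives
\[
\EE\Bigl[\,\prod_{t=1}^{m-1}2^{L_t}\Bigr]
\ge\EE\Bigl[\,\prod_{t=1}^{m-1}2^{L_t}\mathbf 1[t\text{ is good}]\Bigr]
\ge\bigl(\varepsilon2^{-K-3}\bigr)^{m-1}\prod_{s=1}^{m-1}w_s.
\]
By Proposition~\ref{prop:exp}, the theorem holds with $\kappa=\varepsilon\cdot\min(2^{-K-3},1/900)$.
\end{proof}

The product in \eqref{eq:U} simplifies unless the electorate is extremely large.

\begin{corollary}\label{cor:simple}
For $2\le n\le2^{\sqrt m}$ we have
\[
a(n,m,\Gwr)=(m!)^2\,n^m\,2^{n(m-1)}e^{O(m)}
\qquad\text{and}\qquad
\frac{a(n,m,\Gsp)}{a(n,m,\Gwr)}=(nm)^{-m}e^{O(m)}.
\]
\end{corollary}

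\begin{proof}
Let $\ell=\lceil\log_2N\rceil\le\sqrt m+1$. For $s\ge2\ell+1$ we have $w_s\ge(s-\ell)N\ge(s+1)N/2$. Using \eqref{eq:w} for the other factors and for the upper bound, we get
\[
m!\cdot2^{-m}N^{m-1-2\ell}\le\prod_{s=1}^{m-1}w_s\le m!\cdot N^{m-1}.
\]
Since $N^{2\ell+1}\le2^{\ell(2\ell+1)}=e^{O(m)}$ and $n/2\le N\le n$, the product equals $m!\,n^me^{O(m)}$. The first claim follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. The second then follows from \eqref{eq:sp} and $m!=m^me^{O(m)}$.
\end{proof}

\section{Elections with three or four voters}\label{sec:few}

For $n=3$ and $n=4$ we can also determine the exponential growth rate hidden in the factor $e^{O(m)}$. We begin with a recurrence for four voters. Define the polynomials
\[
R_{s,0}(x)=4s+1+3x,\qquad R_{s,d}(x)=(2s+1+x)^2(1+x)^{d-1}\quad(d\ge1).
\]
Let $g_0(d)=1$ for all $d\ge0$. For $s\ge1$, obtain $g_s(d)$ by expanding $R_{s,d}(x)$ and replacing each power $x^k$, including $x^0$, by $g_{s-1}(k)$.

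\begin{lemma}\label{lem:four}
We have $a(4,m,\Gwr)=m!\cdot g_{m-1}(0)$.
\end{lemma}

\begin{proof}
Here $|I|=3$, and we build schedules round by round. Suppose that $s$ rounds remain, and that the coalitions founded so far include $p\ge1$ triples, $d$ pairs and $q$ singletons. We claim that the schedule can be completed in $(s+1)^{p-1+q}g_s(d)$ ways. The lemma is the case $s=m-1$, $p=1$, $d=q=0$.

The claim is clear for $s=0$, so let $s\ge1$. By Lemma~\ref{lem:blocks}, if two coalitions intersect, the older one is contained in the younger one. Hence all pairs have the same two members, and all pairs are older than all triples. The oldest triple consists of three blocks if $d=0$ and of two blocks otherwise. The oldest pair consists of two blocks. Every other nonempty coalition is a single block.

After the round a new triple is founded. By induction we may therefore count completions as follows. Give weight $s$ to each present coalition that ends the round with one or three members, weight $x$ to each that ends it with two, and weight $1$ to each that ends it empty. Then replace $x^k$ by $g_{s-1}(k)$.

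The $p-1$ younger triples and the $q$ singletons contribute $s+1$ each. If $d=0$, the oldest triple contributes $4s+1+3x$. If $d\ge1$, the oldest triple and the oldest pair contribute $2s+1+x$ each, and the other pairs contribute $1+x$ each. The product is $(s+1)^{p-1+q}R_{s,d}(x)$, as required.
\end{proof}

\begin{theorem}\label{thm:few}
The following statements hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $a(3,m,\Gwr)=m!\cdot\prod_{j=1}^{m}(3j-2)$ for all $m\ge1$.
\item $a(4,m,\Gwr)=(m!)^2\,(4+3\sqrt2+o(1))^m$ as $m\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A worst-restricted election has at most two different last candidates. With three voters, exactly one candidate is therefore last in at least two votes. Deleting it leaves a worst-restricted election. Conversely, inserting a new candidate in last place in at least two votes preserves the restriction, since every new triple has at most two different last candidates. There are $m$ choices for this candidate and $3(m-1)+1$ ways to insert it. Thus $a(3,m,\Gwr)=m(3m-2)\,a(3,m-1,\Gwr)$.

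(ii) Put $\lambda=4+3\sqrt2=(2+\sqrt2)^2/\sqrt2$ and
\[
h_s(d)=\frac{g_s(d)}{(s+1)!\,(s+1)^d}.
\]
By Lemma~\ref{lem:four} we have $a(4,m,\Gwr)=(m!)^2h_{m-1}(0)$. Moreover, $h_0(d)=1$ and
\begin{equation}\label{eq:h}
h_s(d)=(s+1)^{-d-1}\sum_{k\geq0}h_{s-1}(k)\cdot[x^k]R_{s,d}(sx),
\end{equation}
where $[x^k]$ extracts the coefficient of $x^k$.

Let $\psi(d)=2^{d/2}$. The inequalities
\[
4s+1+3\sqrt2s\le\lambda(s+1),\qquad
2s+1+\sqrt2s\le(2+\sqrt2)(s+1),\qquad
1+\sqrt2s\le\sqrt2(s+1)
\]
give $R_{s,d}(\sqrt2s)\le\lambda(s+1)^{d+1}\psi(d)$. By induction, \eqref{eq:h} yields $h_s(d)\le\lambda^s\psi(d)$. This proves the upper bound.

For the lower bound, let $M$ be the matrix whose nonzero entries are
\[
M_{0,0}=4,\quad M_{0,1}=3,\qquad M_{d,d-1}=M_{d,d}=4,\quad M_{d,d+1}=1\quad(d\ge1).
\]
Keeping only the terms of highest degree in $s$ shows that $[x^k]R_{s,d}(sx)\ge s^{d+1}M_{d,k}$. Fix $D\geq1$, let $M^{(D)}$ be the restriction of $M$ to the indices $0,\dots,D$, and let $\lambda_D$ be its Perron root. Iterating \eqref{eq:h}, and using $\prod_{s=1}^{m-1}s/(s+1)=1/m$, we get
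\[
h_{m-1}(0)\ge m^{-D-1}\sum_{k=0}^{D}\bigl((M^{(D)})^{m-1}\bigr)_{0,k}.
\]
Since $M^{(D)}$ is irreducible, it follows that $\liminf_m h_{m-1}(0)^{1/m}\ge\lambda_D$.

It remains to estimate $\lambda_D$. A direct check gives $M\psi=\lambda\psi$. The matrix $M$ is self-adjoint for the weights $\pi(0)=1$ and $\pi(d)=3\cdot4^{-d}$ for $d\ge1$. The Rayleigh quotient of the restriction of $\psi$ therefore gives
\[
\lambda_D\ge\lambda-\frac{\pi(D)\psi(D)\psi(D+1)}{\sum_{d=0}^D\pi(d)\psi(d)^2}\ge\lambda-3\sqrt2\cdot2^{-D}.
\]
Letting $D\to\infty$ completes the proof.
\end{proof}

\section{The medium restriction}\label{sec:medium}

For worst-restricted elections in the range of Corollary~\ref{cor:simple}, each candidate contributes a factor of roughly $m\cdot n\cdot2^n$ once $V_1$ is fixed. For medium-restricted elections, the contributions of $m$ and $2^n$ add instead of multiplying.

\begin{theorem}\label{thm:medium}
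For all $n\ge2$ and $m\ge3$,
\[
a(n,m,\Gmr)=m!\cdot4^n\,(m+2^n)^{m-3}\,e^{O(m)}.
\]
\end{theorem}

The proof uses the following theorem of \citet{gallai}, in the form given by \citet{gs}. \emph{Suppose that the edges of a complete graph on at least two vertices are coloured so that no triangle has three different colours. Then the vertices can be partitioned into at least two parts such that all edges between any two given parts have the same colour, and at most two colours occur between parts in total.}

We use it to decompose medium-restricted elections. The pieces are sets of the form $\{V,\bar V,W,\bar W\}$. Such sets and their compositions also appear in the study of symmetric Condorcet domains \citep{dk,ks}.

\begin{lemma}\label{lem:gallai}
In a medium-restricted election with at least two candidates, the candidates can be partitioned into $k\ge2$ sets with two properties. Each set is an interval in every vote. The orders that the votes induce on the $k$ sets all lie in $\{V,\bar V,W,\bar W\}$, where $V$ is induced by $V_1$ and $W$ is some order.
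\end{lemma}

\begin{proof}
Colour each pair of candidates by the set of voters who order it differently from $V_1$. The pairs $xy$ and $xz$ have the same colour if and only if $x$ lies between $y$ and $z$ in all votes or in none. Hence no triangle has three colours. Take a partition as in Gallai's theorem, and cut $V_1$ into maximal intervals that lie within a single part. Call these intervals \emph{runs}. There are at least two of them.

Let $z,z'$ belong to one run, contained in the part $P$, and let $y$ lie outside this run. Suppose first that $y\notin P$. Then $yz$ and $yz'$ have the same colour. As $y$ is not between $z$ and $z'$ in $V_1$, it is not between them in any vote.

Suppose next that $y\in P$. Then some $x\notin P$ separates $y$ from the run in $V_1$. The pairs $xy$, $xz$ and $xz'$ have the same colour, so $x$ separates $y$ from $z$ and $z'$ in every vote. Again $y$ is never between $z$ and $z'$. In addition, $yz$ has the same colour as $xz$.

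Thus the runs are intervals in every vote, and at most two colours occur between runs. The order that a voter induces on the runs is determined by whether the voter belongs to each of these colours. Changing all of these memberships reverses the order, which proves the second property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:medium}]
Fix $V_1:c_1\cdots c_m$ and put $B=m+2^n$. Applying Lemma~\ref{lem:gallai} recursively describes a medium-restricted election by a plane tree with $m$ leaves, together with the induced orders at each internal node. The tree has fewer than $2m$ nodes, so there are at most $16^m$ possible trees.

A node with two children admits at most $2^n=B\cdot(2^n/B)$ choices of induced orders. A node with $k\ge3$ children admits at most
\[
k!\cdot4^{n-1}\le6m^{k-3}\cdot4^{n-1}\le2B^{k-1}(2^n/B)^2
\]
choices. The numbers $k-1$ sum to $m-1$ over all internal nodes. Since $m\ge3$, there is a node with at least three children or there are two nodes with two children. Each tree therefore accounts for at most $2^mB^{m-1}(2^n/B)^2=2^m4^nB^{m-3}$ elections. This gives the upper bound.

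For the lower bound we use two families. First, choose $V_2\notin\{V_1,\bar V_1\}$ and take the other votes from $\{V_1,\bar V_1,V_2,\bar V_2\}$. Every triple then has at most two middle candidates. This gives
\[
(m!-2)\,4^{n-2}=4^nm^{m-3}e^{O(m)}
\]
elections. Second, require every vote to rank $c_j$ first or last within $C_j$, for all $j$. The candidate with the largest index in a triple is then never in the middle. This gives
\[
2^{(n-1)(m-1)}=4^n(2^n)^{m-3}e^{O(m)}
\]
elections. Since $\max(m,2^n)\ge B/2$, the larger family has the required size.
\end{proof}

\section{Numerical Evaluations}\label{sec:num}

Table~\ref{tab:num} compares the exact values from Section~\ref{sec:few} with the bounds of Theorem~\ref{thm:upper}(i).

\begin{table}[ht]
\centering
\begin{tabular}{crrrc}
\toprule
$(n,m)$ & lower bound & exact value & upper bound & likelihood\\
\midrule
$(3,3)$ & 24 & 28 & 32 & 0.78\\
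$(3,4)$ & 192 & 280 & 384 & 0.49\\
$(3,5)$ & 1\,920 & 3\,640 & 6\,144 & 0.25\\
$(3,6)$ & 23\,040 & 58\,240 & 122\,880 & 0.11\\
\midrule
$(4,3)$ & 96 & 120 & 128 & 0.56\\
$(4,4)$ & 1\,536 & 2\,736 & 3\,584 & 0.20\\
$(4,5)$ & 30\,720 & 84\,144 & 143\,360 & 0.049\\
$(4,6)$ & 737\,280 & 3\,264\,480 & 7\,454\,720 & 0.0087\\
\bottomrule
\end{tabular}
\caption{Worst-restricted $(n,m)$-elections with a fixed first vote, and the likelihood of the worst restriction under the Impartial Culture assumption.}
\label{tab:num}
\end{table}

We add two observations.
\begin{itemize}
\item The value of $\kappa$ produced by our proof is tiny, and the actual loss appears to be much milder. By Theorem~\ref{thm:few}, the ratio $(a(n,m,\Gwr)/U(n,m))^{1/m}$ tends to $3/4$ for $n=3$ and to $(4+3\sqrt2)/12\approx0.69$ for $n=4$.
\item The worst restriction and single-peakedness coincide for three candidates, but they separate quickly. By \eqref{eq:sp}, at most $16\,384$ of the $58\,240$ elections counted for $(n,m)=(3,6)$ are single-peaked.
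\end{itemize}

\section{Conclusions and Directions for Future Research}\label{sec:concl}

We have determined the likelihood of the worst, best and medium restrictions under the Impartial Culture assumption up to a factor $e^{O(m)}$, uniformly in the number of voters. For any fixed $n\ge2$, removing the two-voter configurations from the single-peaked or the group-separable domain costs exactly one further factor $m!$ in \eqref{eq:LL}, up to exponential terms. For the worst restriction, the three-voter configurations alone already force the base $2$ per voter and candidate that governs single-peaked elections.

The remaining exponential factor is open in general. For fixed $n$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place all limit points of $(a(n,m,\Gwr)/(m!)^2)^{1/m}$ between $\kappa(n-1)2^{n-2}$ and $(n-1)2^{n-2}$. The limit exists for $n=2,3,4$, with values $1$, $3$ and $4+3\sqrt2$. We do not know whether it exists for $n\ge5$, or whether it is then algebraic. It would also be interesting to find the best constant $\kappa$, and to obtain equally uniform estimates under the Impartial Anonymous Culture assumption.

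\end{document}
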